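# The sample complexity of universal matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In matrix completion, a guarantee is universal if one set of observed positions works for every matrix in a class, including matrices chosen after the positions are known. Existing universal guarantees for sparse random patterns are at least quadratic in the rank $r$, although the number of parameters is linear in $r$. This paper determines the correct order up to logarithms. For $n\times n$ matrices that are $\mu$-incoherent and nearly isotropic on the observed part of each row and column, it is $\mu nr^2$, whatever the estimator. If isotropy survives the erasure of a fraction $\gamma$ of each observed part, it is $nr/\gamma$. Both upper bounds are attained by one polynomial-time algorithm, with no dependence on the condition number. In particular, $O(nr\log^5 n)$ entries suffice for constant $\gamma$. On that same class, nuclear norm minimization needs order $nr^2$ entries.

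## 1 Introduction

Recovering a low-rank matrix from a few of its entries is a basic problem in machine learning. Let each entry of an $n\times n$ matrix of rank $r$ be observed with probability $d/n$. For a fixed $\mu$-incoherent matrix, [3, 4] show that nuclear norm minimization succeeds when $d$ is nearly linear in $r$. The condition is improved to $d\gtrsim\mu r\log(2\mu r)\log n$ in [7], and recently to the optimal $d\gtrsim\mu r\log n$ in [10, 18]. In these results the matrix must be independent of the observed positions.

[1] introduces *universal* matrix completion, where one pattern must serve all matrices at once. Incoherence cannot suffice for this, because a vector in the row space may vanish on all observed positions of a row. So [1] adds an isotropy hypothesis on the singular vectors, and obtains recovery by nuclear norm minimization on expander patterns, including random ones, when $d\gtrsim\mu^2r^2$. Related guarantees are given by [2] for Ramanujan graphs, by [14] for alternating minimization, and by [11] for approximate recovery. The simulations of [2] suggest that $d\approx3r$ is enough for randomly generated matrices. To our knowledge, it has remained open whether the second power of $r$ is needed for universal exact recovery.

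We answer this question for the uniformly random pattern. As in [14], isotropy is imposed only on the sets that are actually observed (see Remark 2.2). Table 1 gives a summary.

**Table 1.** Required number $d$ of observations per row, up to constants. The lower bounds hold in the range (A2) of Section 4.

| | class | universal | sufficient | necessary |
|---|---|---|---|---|
| [10, 18] | incoherent | no | $\mu r\log n$ | $\mu r\log n$ |
| [1] | incoherent, isotropic | yes | $\mu^2r^2$ | |
| Ours | incoherent, isotropic | yes | $\mu r^2\log^5n$ | $\mu r^2$ |
| Ours | isotropic under erasures | yes | $(r/\gamma)\log^5n$ | $r/\gamma$ |
| Ours, for the nuclear norm | the same, $\gamma$ constant | yes | | $r^2$ |

This paper makes three contributions.

(i) We show that the quadratic dependence on $r$ is unavoidable under incoherence and isotropy alone. Below order $\mu r^2$, two admissible matrices agree on all observed entries.

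(ii) We identify the parameter that governs the problem, which is the fraction $\gamma$ of erasures that isotropy tolerates. We give a polynomial-time universal algorithm for $d\gtrsim(r/\gamma)\log^5n$, and a lower bound of order $r/\gamma$.

(iii) We show that nuclear norm minimization does not attain this rate. It fails below order $r^2$ even when $\gamma$, $\mu$ and the condition number are all constants.

Section 2 presents the model and the algorithm. Section 3 gives the recovery guarantee, Section 4 the lower bounds, and Section 5 concludes. Proofs are in the appendices.

***Notations.*** For a matrix $X$, $X'$ is its transpose, $X^+$ its pseudoinverse and $X(R,K)$ a submatrix. Its spectral, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$, and $\|X\|_{2\to\infty}$ is its largest row norm. The all-ones vector is $\mathbf 1$, and $\mathbf 1_I$ is the indicator of $I$. A *line* is a row or a column. The block *off* a set of lines is what remains when they are deleted. $C$ is an absolute constant that may change between occurrences, and $n\ge3$.

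## 2 Locally isotropic matrices and the TCR algorithm

The pattern $\Omega\subseteq[n]\times[n]$ contains each position independently with probability $p=d/n$. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero. We view $\Omega$ as a bipartite graph on the lines, and write $N(i)$ for the neighbors of line $i$. Let $M=U\Sigma V'$ be the compact singular value decomposition (SVD) of the unknown matrix.

**Definition 2.1.** For $\gamma\in(0,1]$, the class $\mathcal M(r,\gamma)$ contains the matrices of rank at most $r$ such that, for every row $i$ and every $J\subseteq N(i)$ with $|N(i)\setminus J|\le\gamma d$,
$$0.8\,pI\preceq V(J,:)'V(J,:)\preceq1.2\,pI,\tag{2.1}$$
and the same holds for $U$ and every column.

For $\mu\ge1$, the class $\mathcal I(r,\mu)$ contains the matrices of rank at most $r$ such that
$$\|V\|^2_{2\to\infty}\le\mu r/n,\qquad\|p^{-1}V(N(i),:)'V(N(i),:)-I\|\le1/6\tag{2.2}$$
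for every row $i$, and the same holds for $U$ and every column.

Under (2.2), erasing $\gamma d$ rows of $V$ changes a Gram matrix by at most $\gamma\mu rp$. Hence
$$\mathcal I(r,\mu)\subseteq\mathcal M\big(r,1/(30\mu r)\big).\tag{2.3}$$
Typical matrices tolerate many more erasures. For example, a product of random sign matrices lies in $\mathcal M(r,\gamma_0)$ with high probability, for an absolute constant $\gamma_0$ (Appendix B.1).

**Remark 2.2.** [1] states the second inequality of (2.2) for all sets of size $d$. When $d\le n/2$, no matrix of rank at least 2 satisfies that version. To see this, put $x_j=n(Vz)_j^2$ for a unit vector $z$. By averaging, the inequality extends to all sets of size at least $n/2$. Applied to the larger of $\{x_j\ge1\}$ and $\{x_j<1\}$, it gives $\sum_j|x_j-1|\le n/3$. But for $z$ uniform on a great circle, $x_j=a_j\cos^2\phi$ with $\phi$ uniform, and $\mathbb E|a\cos^2\phi-1|\ge2/(\pi+2)>1/3$ for every $a$. For this reason all our results use neighborhoods.

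We now describe the algorithm. For a matrix $X=\sum_l\sigma_lu_lv_l'$ in SVD form and $\tau>0$, define
$$\rho_\tau(X)=\sum_l\min(\sigma_l/\tau,1).$$
The *$\tau$-score* of row $i$ is $\sum_l\min(\sigma_l/\tau,1)u_l(i)^2$, and column scores use $v_l$. The *$\tau$-head* of $X$ is $\sum_{\sigma_l>\tau}\sigma_lu_lv_l'$. Set
$$k=100r,\qquad T=\lceil8\log_2n\rceil,\qquad\theta=\frac{1000kT}{\gamma n},\qquad\lambda=4^{-T}.$$
Below, $R\times K$ always denotes the current block.

**Algorithm 1** (TCR: trim, certify, repair; one pass).

**Input:** $P_\Omega M$, $r$, $\gamma$, a matrix $Y$, and $\Delta\ge\|Y-M\|_F$.
**Output:** a new $n\times n$ matrix $Y$.

1. *Trim.* Set $X=Y+P_\Omega(M-Y)$ and $\tau_t=2^{-t}\sqrt n\Delta$. For $t=0,\dots,T$:
   - While some line of $X$ has $\tau_t$-score above $\theta$, delete it and recompute the scores.
   - Let $B$ be the $\tau_t$-head of $X$. If $t<T$, replace $X$ by $B+Z$, where $Z$ solves
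   $$\min\|Z\|_*\quad\text{subject to}\quad B+Z=M\text{ on }\Omega\cap(R\times K).\tag{2.4}$$
2. *Certify.* Fix the left and right singular vector matrices of the last $B$, with rows $\hat u_i'$ and $\hat v_j'$. Write $G=\lambda I+\sum_{j\in K}\hat v_j\hat v_j'$. Delete lines one at a time, using the first applicable rule, until none applies. Rules (a) and (b) also have their transposed versions, which use the $\hat u_i$.
   - (a) Delete column $j$ if $\hat v_j'G^{-1}\hat v_j>\theta$.
   - (b) Delete row $i$ if $\lambda I+\sum_{j\in N(i)\cap K}\hat v_j\hat v_j'\not\succeq0.7pG$.
   - (c) Delete a line that has more than $\gamma d/4$ neighbors outside the block.

   Set $Y=B(R,K)$.
3. *Repair.* Alternate the following step with its transposed version until no line is missing. Let $R_*$ be the missing rows with at most $\gamma d/4$ missing neighbors. Append the rows $\hat QY$ to $Y$, where $\hat Q$ solves
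$$\min\|P_\Omega(QY-M(R_*,K))\|_F\quad\text{subject to}\quad\|Q\|\le2,\ \|Q\|_{2\to\infty}\le2\sqrt p.\tag{2.5}$$

The first stage makes the error small outside a few lines, but it does not reveal which lines these are. The second stage produces a known block on which the error is small. The third stage extends that block to the whole matrix.

## 3 Universal recovery under random sampling

Assume that, for a large enough absolute constant $C_1$,

(A1) $\ \gamma d\ge C_1r\log^5n$.

Under (A1), $n$ and $\gamma d$ are large, and $\theta\log^4(n)/p$ is smaller than any prescribed constant. Randomness is used only in the next lemma, which does not involve $M$.

**Lemma 3.1.** *Under (A1), the following hold with probability at least $1-1/n$, for an absolute constant $C_0$.*

(P1) *Every line has at most $1.05d$ neighbors.*

(P2) *$|\Omega\cap(I\times J)|\le2p|I||J|+C_0(|I|+|J|)\log n$ for all $I,J$.*

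(P3) *For every factorization $F=A_1A_2'$ of an $n\times n$ matrix,*
$$p\|F\|_F^2\le\tfrac43\|P_\Omega F\|_F^2+C_0\,\omega\log^2n,\qquad\omega=\|A_1\|_F^2\|A_2\|^2_{2\to\infty}+\|A_1\|^2_{2\to\infty}\|A_2\|_F^2.$$

Property (P3) is a weighted form of the fast rates for the max-norm in [8, 16]. The weighting is what gives $1/\gamma$ rather than $1/\gamma^2$ in (A1).

In Lemmas 3.2–3.6 we assume (A1), (P1)–(P3) and $0\ne M\in\mathcal M(r,\gamma)$. Call a set $\mathcal A$ of lines *small* if $|\mathcal A|\le\gamma n/16$. Let $\Gamma(\mathcal A)$ be the set of lines with more than $\gamma d/4$ neighbors in $\mathcal A$.

**Lemma 3.2** (Expansion). *Let $\mathcal A$ be small.*

(a) *$|\Gamma(\mathcal A)|\le(\gamma d)^{-1/2}|\mathcal A|$.*

(b) *There is a set $\mathcal A^*\supseteq\Gamma(\mathcal A)$ with $|\mathcal A^*|\le|\mathcal A|/200$ such that every line outside $\mathcal A^*$ has at most $p/(10\theta)$ neighbors in $\mathcal A^*$.*

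(c) *If $R\times K$ is the block off $\mathcal A$, then $U(R,:)'U(R,:)\succeq\frac34I$ and $V(K,:)'V(K,:)\succeq\frac34I$.*

**Lemma 3.3** (One step). *Let $X$ be a matrix on a block, equal to $M$ at the observed entries of that block. Suppose $\rho_\tau(X)\le k$ and all $\tau$-scores are at most $\theta$. Let $B$ be the $\tau$-head of $X$.*

(a) *Off some set of at most $r/\theta$ rows and $r/\theta$ columns, $X-M$ has Frobenius norm at most $\sqrt r\,\tau$.*

(b) *$\operatorname{rank}(B)\le8r$, and the value of (2.4) is at most $32r\tau$.*

**Lemma 3.4** (Number of deletions). *The hypotheses of Lemma 3.3 hold each time Algorithm 1 forms $B$. Throughout stage 1, $\|X-M(R,K)\|_*\le4k\tau_0$. Stages 1 and 2 together delete at most $\gamma n/45$ lines.*

**Lemma 3.5** (Certified block). *After stage 2, $\|Y-M(R,K)\|_F\le2n^3\tau_T$.*

**Lemma 3.6** (Repair). *Stage 3 ends after $O(\log n)$ steps and multiplies the error by at most $n^4$.*

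Combining these lemmas gives our main upper bound.

**Theorem 3.7.** *Under (A1), with probability at least $1-1/n$ over $\Omega$, the following holds simultaneously for all $M\in\mathcal M(r,\gamma)$ and all $\varepsilon\in(0,1/2)$. Start from $Y=0$ and $\Delta=\|P_\Omega M\|_F/\sqrt{0.8p}$. Repeat Algorithm 1, halving $\Delta$ after each pass. After $O(\log(1/\varepsilon))$ passes,*
$$\|Y-M\|_F\le\varepsilon\|M\|_F.$$
*The cost is $\operatorname{poly}(n,\log(1/\varepsilon))$ arithmetic operations and SVDs. In particular, $P_\Omega M$ determines $M$ exactly within $\mathcal M(r,\gamma)$.*

The next corollary follows from (2.3).

**Corollary 3.8.** *If $d\ge30C_1\mu r^2\log^5n$, the conclusion of Theorem 3.7 holds simultaneously for all $M\in\mathcal I(r,\mu)$.*

**Remark 3.9** (Comparison to [1]). For constant $\gamma$, Theorem 3.7 replaces $r^2$ by $r\log^5n$ and needs no incoherence parameter. Corollary 3.8 replaces $\mu^2$ by $\mu\log^5n$. On the other hand, the bound of [1] has no logarithm and uses only the spectral gap of the pattern.

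**Remark 3.10** (Comparison to [12]). The plan of completing most of a matrix while discarding a few lines, and then restoring them by regression, is due to [12]. That paper obtains rank dependence $r^{1+o(1)}$ for regular subspaces and $r^{2+o(1)}$ for incoherent ones. It treats a fixed matrix and uses fresh independent samples in successive steps. Fresh samples are unavailable when $M$ depends on $\Omega$, and Lemmas 3.3 and 3.5 take their place.

## 4 Lower bounds

Assume that, for a large enough absolute constant $C_2$,

(A2) $\ r\ge C_2\log n$ and $C_2r\log n\le d\le n/2$.

**Theorem 4.1.** *Under (A2), with probability at least $1-1/n$ there are two distinct matrices of rank $r$ and condition number at most 2 that agree on $\Omega$ and belong to*
$$\mathcal M\big(r,r/(200d)\big)\cap\mathcal I\big(r,2+16d/r^2\big).$$
*Hence no estimator recovers all of $\mathcal M(r,\gamma)$ if $d\le r/(200\gamma)$. For $\mu\ge4$, none recovers all of $\mathcal I(r,\mu)$ if $d\le\mu r^2/32$.*

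Thus Theorem 3.7 and Corollary 3.8 are both sharp up to a factor $O(\log^5n)$. The next theorem shows that the standard estimator cannot replace Algorithm 1.

**Theorem 4.2.** *There is an absolute constant $\gamma_0>0$ with the following property. If (A2) holds and $d<r^2/16$, then with probability at least $1-1/n$ some $M\in\mathcal M(r,\gamma_0)\cap\mathcal I(r,2)$, with all nonzero singular values equal to 1, is not a solution of*
$$\min\|X\|_*\quad\text{subject to}\quad P_\Omega X=P_\Omega M.$$

**Remark 4.3** (Comparison to [10, 18]). When $r\log^5n\ll d\ll\min(r^2,n)$, nuclear norm minimization recovers each fixed matrix of bounded incoherence with high probability. Yet almost every pattern admits such a matrix on which it fails and Algorithm 1 succeeds.

## 5 Conclusion

We have determined the sample complexity of universal completion from random entries up to logarithmic factors. It is $nr/\gamma$ under isotropy that tolerates erasures, and $\mu nr^2$ under incoherence and plain isotropy. Nuclear norm minimization is suboptimal in the first case by nearly a factor $r$ when $\gamma$ is constant.

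Our results have some limitations. The logarithmic gap remains, the constants of Algorithm 1 are large, and the lower bounds concern random patterns rather than all designs. Explicit sparse patterns satisfying (P1)–(P3) would make Theorem 3.7 deterministic.

## Appendix A Proof of universal recovery

### A.1 Proof of Lemma 3.1

(P1) is the Chernoff bound. Put $\epsilon=1/100$. For a fixed set $E$ of positions, the moment generating function of $|\Omega\cap E|$ gives
$$\mathbb P(|\Omega\cap E|>2p|E|+x)\le e^{-x},\qquad\mathbb P(|\Omega\cap E|<(1-\epsilon)p|E|-x)\le e^{-\epsilon x}.\tag{A.1}$$
The first inequality with $x=4(|I|+|J|)\log n$ and a union bound give (P2).

For (P3), let $a_i$ and $b_j$ be the rows of $A_1$ and $A_2$. By homogeneity, assume $\max\|a_i\|=\max\|b_j\|=1$. Then $\omega=\sum\|a_i\|^2+\sum\|b_j\|^2\ge1$. Consider the $O(\log n)$ levels $t=(1+\epsilon)^{-s}\in[1/n,1]$, with $s$ an integer.

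We first encode the large entries of $F$ by random hyperplanes, as in [5]. Let $g_1,g_2,\dots$ be independent standard Gaussian vectors. For every row with $\|a_i\|>t$, record its index, its norm to precision $n^{-2}$, and the signs of $\langle a_i,g_l\rangle$ for
$$l\le\lceil C\|a_i\|^2t^{-2}\log n\rceil.$$
Do the same for the columns. The record is a binary string of length $O(\omega t^{-2}\log n)$.

A recorded pair $(i,j)$ shares at least $C\|a_i\|^2\|b_j\|^2t^{-2}\log n$ hyperplanes. Each separates $a_i$ from $b_j$ with probability equal to their angle divided by $\pi$. By Hoeffding's inequality, for some choice of the $g_l$ the record estimates every such angle within $\epsilon t/(2\|a_i\|\|b_j\|)$. It therefore estimates $F(i,j)$ within $\epsilon t$. Unrecorded pairs have $|F(i,j)|\le t$. Thresholding the estimates at $(1-\epsilon)t$ gives a set $E_t$, determined by $t$ and the string, with
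$$\{|F|>t\}\subseteq E_t\subseteq\{|F|>(1-2\epsilon)t\}.$$

Apply the second inequality of (A.1) to every level and every string, taking $x=(b+5\log n)/\epsilon$ for a string of length $b$. With probability $1-O(n^{-4})$, for all $F$ and $t$,
$$(1-\epsilon)p\,|\{|F|>t\}|\le|\Omega\cap\{|F|>(1-2\epsilon)t\}|+C\omega t^{-2}\log n.$$
Multiply by $w_t=((1+\epsilon)^2-1)t^2$ and sum over the levels. By telescoping, $\sum_{t<y}w_t\le(1+\epsilon)^2y^2$ for $y\ge0$, and $\sum_{t<y}w_t\ge y^2-2n^{-2}$ for $0\le y\le1$. Hence
$$(1-\epsilon)p(\|F\|_F^2-2)\le\Big(\frac{1+\epsilon}{1-2\epsilon}\Big)^2\|P_\Omega F\|_F^2+C\omega\log^2n,$$
which gives (P3). ∎

### A.2 Proof of Lemma 3.2

(a) Let $I$ be the rows in $\mathcal A$ and $J=\Gamma(I)$. Since $2p|I|\le\gamma d/8$, (P2) gives $\gamma d|J|/8\le C_0(|I|+|J|)\log n$. The same holds for the columns of $\mathcal A$. By (A1),
$$|\Gamma(\mathcal A)|\le\frac{16C_0\log n}{\gamma d}|\mathcal A|\le(\gamma d)^{-1/2}|\mathcal A|.\tag{A.2}$$

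(b) Start from $\Gamma(\mathcal A)$ and repeatedly add a line with more than $p/(10\theta)$ neighbors in the current set. Let $m=|\Gamma(\mathcal A)|$, so that $pm\le C_0\log n$ by (A.2). If $m=0$, nothing is added.

Otherwise, suppose $m$ lines have been added. The resulting $2m$ lines span more than $mp/(10\theta)$ edges. By (P2), they span at most $2pm^2+2C_0m\log n\le4C_0m\log n$ edges. This contradicts (A1). So the final set has size at most $2m\le|\mathcal A|/200$.

(c) By (a), at least $0.99n$ columns $j$ lie outside $\Gamma(\mathcal A)$. For each of them, apply the lower bound in (2.1) to $N(j)\cap R$, and add the results. Each row is counted at most $1.05d$ times, so
$$1.05d\,U(R,:)'U(R,:)\succeq0.99\cdot0.8\,dI.$$
The proof for $V$ is the same. ∎

### A.3 Proof of Lemma 3.3

Restrict $M$ to the block, and put $h=r/\theta$, $S=X-B$ and $L=B-M$. Then $\operatorname{rank}(L)\le2k$, $\|S\|_*\le k\tau$ and $\|S\|_F\le\sqrt k\tau$. Splitting the singular values of $S$ evenly between two factors gives
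$$S=S_1S_2',\qquad\|S_a\|^2_{2\to\infty}\le\theta\tau,\qquad\|S_a\|_F^2\le k\tau\quad(a=1,2).\tag{A.3}$$

(a) We flatten $L$ by reweighting a few lines, in the spirit of [6]. For vectors $x,y\le0$, write $\tilde L(i,j)=e^{x_i+y_j}L(i,j)$, and define $\tilde S$ in the same way. Put $\nu=\|\tilde L\|_*+k\tau$. Choose $x,y$ to minimize
$$\log\nu-h^{-1}\Big(\sum_ix_i+\sum_jy_j\Big).$$
A minimizer exists because $\nu\ge k\tau$.

Let $\tilde L=\sum_l\tilde\sigma_l\tilde u_l\tilde v_l'$ and $a_i=\sum_l\tilde\sigma_l\tilde u_l(i)^2$. Every subgradient of the nuclear norm at $\tilde L$ has inner product $a_i$ with $e_ie_i'\tilde L$. Thus $\partial\nu/\partial x_i=a_i$. Optimality gives $a_i\le\nu/h$, with equality when $x_i<0$. Since $\sum_ia_i\le\nu$, the set $I=\{i:x_i<0\}$ has at most $h$ elements. The same holds for $J=\{j:y_j<0\}$.

The matrix $F=\tilde L+\tilde S$, extended by zeros, vanishes on $\Omega$. Factor it by concatenating the even split of $\tilde L$ with the reweighted factors (A.3). Each factor has squared Frobenius norm at most $\nu$, and squared row norms at most $\nu/h+\theta\tau\le2\nu/h$. So $\omega\le4\nu^2/h$. Moreover,
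$$\nu\le\sqrt{2k}\,(\|F\|_F+\sqrt k\tau)+k\tau\le3\sqrt k\,(\|F\|_F+\sqrt k\tau).$$
Now (P3) and (A1) give
$$\|F\|_F^2\le3600C_0\frac{\theta\log^2n}{p}(\|F\|_F+\sqrt k\tau)^2\le\frac1{400}(\|F\|_F+\sqrt k\tau)^2.$$
Hence $\|F\|_F\le\sqrt r\tau$. Off $I$ and $J$, we have $F=X-M$.

(b) Let $q(X)=\sum_l\sigma_l^2/(\sigma_l^2+\tau^2)$. It is the trace of each of
$$X(X'X+\tau^2I)^{-1}X'\qquad\text{and}\qquad I-\tau^2(X'X+\tau^2I)^{-1}.$$
The diagonal entries of these matrices are at most the row scores and the column scores, respectively.

Deleting the rows in $I$ decreases $X'X$. It therefore increases the remaining diagonal entries of the first matrix, so $q$ falls by at most $h\theta$. It also decreases the diagonal of the second matrix. By the transposed argument, deleting $J$ next lowers $q$ by at most $h\theta$ again. By (a), the remaining matrix is within $\sqrt r\tau$ of rank $r$ in Frobenius norm, so its value of $q$ is at most $2r$. Therefore $q(X)\le4r$, which implies
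$$\operatorname{rank}(B)\le8r,\qquad\|S\|_F^2\le8r\tau^2.$$

Let $Z$ equal $M-B$ off $I$ and $J$, and equal $S$ elsewhere. It is feasible for (2.4). Its first part has rank at most $9r$ and Frobenius norm at most $(1+\sqrt8)\sqrt r\tau$, and so nuclear norm at most $12r\tau$. By (A.3), each of $S(I,:)$ and $S(I^c,J)$ has nuclear norm at most $\sqrt{h\theta\tau\cdot k\tau}=10r\tau$. Thus $\|Z\|_*\le32r\tau$. ∎

### A.4 Proof of Lemma 3.4

*Invariants.* Weyl's inequality gives $\rho_\tau(B+Z)\le\operatorname{rank}(B)+\|Z\|_*/\tau$. Initially $\|X-M\|_*\le\tau_0$, so $\rho_{\tau_0}(X)\le r+1$. Deletions do not increase singular values. By Lemma 3.3(b), each update satisfies $\rho_{\tau_t}(B+Z)\le k/2$, and hence $\rho_{\tau_{t+1}}(B+Z)\le k$. Agreement on $\Omega$ is preserved by (2.4). Update $t$ changes $X$ by at most $1.5k\tau_t$ in nuclear norm, which gives the bound $4k\tau_0$.

*Stage 1.* We use the potential $\Psi_\tau(X)=\sum_l\log(1+\sigma_l/\tau)$. Rotfel'd's inequality [15] states that $X\mapsto\sum_lf(\sigma_l(X))$ is subadditive when $f$ is concave and nondecreasing with $f(0)=0$. It gives
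$$\Psi_\tau(X_1+X_2)\le\Psi_\tau(X_1)+\|X_2\|_*/\tau.\tag{A.4}$$
Also $\Psi_{\tau/2}\le\Psi_\tau+\rho_\tau$. So an update, followed by halving $\tau$, raises the potential by at most $k$.

Deleting a line lowers the potential by at least a quarter of its score. Indeed, $f(z)=\log(1+\sqrt z/\tau)$ is concave. By Jensen's inequality in the basis of right singular vectors, the potential after deleting row $i$ is at most
$$\sum_lf\big(\sigma_l^2(1-u_l(i)^2)\big)\le\Psi_\tau(X)-\sum_l\frac{\sigma_l\,u_l(i)^2}{2(\sigma_l+\tau)}.$$
After $m$ deletions, the potential is therefore at most $\Psi_{\tau_0}(M)+1+kT-m\theta/4$.

While the deleted set is small, Lemma 3.2(c) gives $\sigma_l(M(R,K))\ge\frac34\sigma_l(M)$. By (A.4), the potential is then at least $\Psi_{\tau_0}(X)\ge\Psi_{\tau_0}(M)-r-4k$. Hence $m\le8kT/\theta=\gamma n/125$. Since lines are deleted one at a time, the deleted set stays small.

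*Rule (a).* We use the determinant argument for online leverage scores [9]. Deleting column $j$, under any rule, lowers $\log\det G$ by at least $\hat v_j'G^{-1}\hat v_j$. The total decrease is at most $k\log(1+1/\lambda)\le2kT$. So rule (a) and its transpose delete at most $4kT/\theta=\gamma n/250$ lines.

*Rule (b).* Suppose it deletes rows $i_1,\dots,i_m$, in this order. Let $K_s$ and $G_s$ be the values of $K$ and $G$ when $i_s$ is deleted. Choose $a_s$ violating the matrix inequality in rule (b), with $a_s'G_sa_s=1$. Put $F(i_s,j)=\langle a_s,\hat v_j\rangle$ for $j\in K_s$, and $F=0$ elsewhere.

Row $i_s$ of $F$ has squared norm $1-\lambda\|a_s\|^2$. Its observed part has squared norm below $0.7p-\lambda\|a_s\|^2$. Thus
$$p\|F\|_F^2-\tfrac43\|P_\Omega F\|_F^2\ge mp/15.\tag{A.5}$$

For $j\in K_1$, let $s(j)$ be the last $s$ with $j\in K_s$, and put $\ell_j=\hat v_j'G_{s(j)}^{-1}\hat v_j$. Rule (a) has priority, so $\ell_j\le\theta$. Since $G$ only decreases, $\ell_j$ is at most the value of $\hat v_j'G^{-1}\hat v_j$ when $j$ is deleted, or at termination if it survives. Hence $\sum_j\ell_j\le2kT+k\le3kT$.

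We factor $F$ by the dyadic decomposition of a triangle [13]. Given an integer interval $[x,y]$ with middle element $z$, take the rectangle $\{s\in[x,z],\ s(j)\in[z,y]\}$, and recurse on $[x,z-1]$ and $[z+1,y]$. Starting from $[1,m]$, these rectangles partition $\{s\le s(j)\}$. Each line meets at most $2\log n$ of them.

On a rectangle, use the vectors $G_z^{1/2}a_s$ and $G_z^{-1/2}\hat v_j$. Their squared norms are at most $1$ and $\ell_j$, because $G_s\succeq G_z\succeq G_{s(j)}$. Giving each rectangle its own coordinates yields a factorization with $\omega\le4(m\theta+3kT)\log^2n$. By (P3) and (A.5),
$$mp/15\le4C_0(m\theta+3kT)\log^4n.$$
Since $kT=\theta\gamma n/1000$ and $\theta\log^4(n)/p$ is small, $m\le\gamma n/250$. The same bound holds for columns.

*Rule (c).* All other deletions total at most $\gamma n/50$. Let $\mathcal D$ be the set deleted so far. The lines deleted by rule (c) lie in $\Gamma(\mathcal D)$. While $\mathcal D$ is small, Lemma 3.2(a) gives $|\mathcal D|\le\gamma n/50+|\mathcal D|/10$. So $|\mathcal D|\le\gamma n/45$ at all times. ∎

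### A.5 Proof of Lemma 3.5

Let $R_0\times K_0$ be the block after stage 1, and put $D=B-M(R_0,K_0)$ and $\tau=\tau_T$. By Lemma 3.4 and $\|X-B\|_F\le\sqrt k\tau$,
$$\|P_\Omega D\|_F\le\sqrt k\tau,\qquad\|D\|_F\le5k\tau_0.$$
Let $\mathcal D$ be the set of lines deleted in stages 1 and 2. Let $\mathcal A_0$ be the exceptional set of Lemma 3.3(a), and define $\mathcal A_{s+1}=\mathcal A_s^*$ by Lemma 3.2(b). Write $e_s$ for the Frobenius norm of $D$ off $\mathcal D\cup\mathcal A_s$. Then $e_0\le2\sqrt k\tau$. With $\xi=n^2\tau$, we claim that
$$e_{s+1}+\xi\le200(e_s+\xi).\tag{A.6}$$
The sets $\mathcal A_s$ shrink by a factor of 200 at each step. So (A.6) bounds the error off $\mathcal D$ by $200\max(1,|\mathcal A_0|)(e_0+\xi)\le2n^3\tau$, as required.

To prove (A.6), let $R_1\times K_1$ be the block off $\mathcal D\cup\mathcal A_{s+1}$. Let $I$ and $J$ be its rows and columns that belong to $\mathcal A_s$. Put $R_2=R_1\setminus I$, $K_2=K_1\setminus J$, and
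$$x=\|D(I,K_2)\|_F,\qquad y=\|D(R_2,J)\|_F.$$
We have $\|D(R_2,K_2)\|_F\le e_s$.

The complement of $R_2$ is small. By Lemma 3.2(c), $P=U\,U(R_2,:)^+$ satisfies $\|P\|^2\le4/3$ and $PM(R_2,:)=M$. Define
$$F=PD(R_2,:),\qquad E=D(I,:)-F(I,:)=B(I,:)-P(I,:)B(R_2,:).$$
The columns of $F$ lie in the column space of $M$, and the rows of $E$ lie in the row space of $B$. Write $E(i,j)=\langle a_i,\hat v_j\rangle$. Then
$$\lambda\sum_i\|a_i\|^2=\lambda\|E\|_F^2\le9\lambda\|D\|_F^2\le(15k\tau)^2.$$

We first bound the observed part of $E$ from below. Each $i\in I$ passed rule (b) and has at most $p/(10\theta)$ neighbors in $\mathcal A_{s+1}$. Each surviving column passed rule (a), so $\hat v_j\hat v_j'\preceq\theta G$. Therefore
$$\lambda I+\sum_{j\in N(i)\cap K_1}\hat v_j\hat v_j'\succeq0.6pG,$$
which gives
$$0.6p\|E(:,K_1)\|_F^2\le\|P_\Omega E(:,K_1)\|_F^2+(15k\tau)^2.\tag{A.7}$$

We next bound it from above. Each $j\in K_1$ lies outside $\Gamma(\mathcal A_s)$, so it has at most $\gamma d/4$ neighbors in $I$. Subtracting the two bounds in (2.1) gives $\|U(N(j)\cap I,:)\|^2\le0.4p$. Hence
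$$\|P_\Omega E(:,K_1)\|_F\le\sqrt k\tau+\sqrt{0.4p}\,\|F(:,K_1)\|_F,\qquad\|F(:,K_1)\|_F\le\sqrt{4/3}\,(y+e_s).$$
Together with (A.7), this gives
$$\|E(:,K_1)\|_F\le\sqrt{8/9}\,(y+e_s)+\xi.$$

Since $\|F(:,K_2)\|_F\le\sqrt{4/3}\,e_s$, we obtain $x\le0.95y+2.2e_s+\xi$. The transposed argument gives $y\le0.95x+2.2e_s+\xi$. So $x$ and $y$ are at most $44e_s+20\xi$. The last block satisfies
$$\|D(I,J)\|_F\le\|E(:,K_1)\|_F+\|F(:,K_1)\|_F\le2.2(y+e_s)+\xi.$$
Adding the four blocks gives $e_{s+1}\le188e_s+85\xi$, which proves (A.6). ∎

### A.6 Proof of Lemma 3.6

Throughout stage 3, the missing lines form a small set. Every line of the block has at most $\gamma d/4$ missing neighbors, by rule (c) and the choice of $R_*$.

Consider a row step, and put $E=Y-M(R,K)$ and $P=U(R_*,:)U(R,:)^+$. By (2.1), every row has a neighbor and $\|U\|^2_{2\to\infty}\le1.2p$. So $P$ is feasible for (2.5), by Lemma 3.2(c). Every feasible $Q$ satisfies
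$$\|P_\Omega(QE)\|_F^2\le\sum_{j\in K}|N(j)\cap R_*|\cdot4p\|E(:,j)\|^2\le\gamma dp\|E\|_F^2.$$
Since $PM(R,K)=M(R_*,K)$, the optimality of $\hat Q$ gives
$$\|P_\Omega((\hat Q-P)M(R,K))\|_F\le\|P_\Omega(PE)\|_F+\|P_\Omega(\hat QE)\|_F\le2\sqrt{\gamma dp}\,\|E\|_F.$$
The rows of $(\hat Q-P)M(R,:)$ lie in the row space of $M$. By (2.1), the Frobenius norm of this matrix is at most $3\sqrt{\gamma d}\|E\|_F$. The error of the enlarged estimate is therefore at most $(3+3\sqrt{\gamma d})\|E\|_F\le\gamma d\|E\|_F$.

By Lemma 3.2(a), the number of rows still missing is at most $(\gamma d)^{-1/2}$ times the number of missing columns. So at most $2\log n/\log(\gamma d)+2$ steps are needed. The total factor is at most $n^2(\gamma d)^2\le n^4$. ∎

### A.7 Proof of Theorem 3.7

Work on the event of Lemma 3.1. By (2.1), the initial $\Delta$ lies between $\|M\|_F$ and $\sqrt{1.5}\|M\|_F$. If it is zero, return $Y=0$. Otherwise, Lemmas 3.5 and 3.6 show that one pass leaves an error of at most
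$$2n^7\tau_T\le2\Delta/\sqrt n\le\Delta/2.$$

A pass makes $O(n)$ deletions and solves $O(\log n)$ semidefinite-representable convex programs. It is enough to solve these to additive accuracy $\tau_T$. In (2.4), this changes $32r\tau_t$ to at most $33r\tau_t$, which preserves the invariants of Lemma 3.4. In (2.5), it adds at most $2\sqrt n\tau_T$ to the error at each step, which is absorbed by the slack in the last display. ∎

## Appendix B Proof of the lower bounds

### B.1 A sign matrix coupled to the pattern

Call an $n\times r$ factor $W$ *$\gamma$-balanced* if
$$\|W'W-nI\|<0.05n,\qquad\|W(N,:)'W(N,:)-dI\|<0.05d,\qquad\|W(J,:)\|^2<0.05d$$
for every neighborhood $N$ on its side of the graph and every $J\subseteq N$ with $|J|\le\gamma d$.

Let $Q=W(W'W)^{-1/2}$. The eigenvalues of $p^{-1}Q(N\setminus J,:)'Q(N\setminus J,:)$ then lie in $[0.9/1.05,\ 1.05/0.95]$. So $Q$ satisfies (2.1) and the second inequality of (2.2).

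We use [17, Theorem 4.6.1]. If $Z$ is an $m\times r$ matrix of independent uniform signs, then with probability at least $1-2e^{-t^2}$,
$$\big|\,\|Zz\|-\sqrt m\,\big|\le C(\sqrt r+t)\quad\text{for all unit vectors }z.$$
Under (A2), this has two consequences, each with failure probability $O(n^{-3})$:

- If $m\ge d/2$, then $\|Z'Z-mI\|\le m/100$.
- If $m\le2d$, every set of at most $\gamma_0d$ rows of $Z$ has squared spectral norm at most $d/100$.

For the second, take a union bound with $t^2=\gamma_0d\log(2e/\gamma_0)+3\log n$ and a small absolute constant $\gamma_0$. With failure probability $O(n^{-2})$, all degrees are within 1% of $d$. Hence a sign matrix independent of $\Omega$ is $\gamma_0$-balanced with high probability.

We now build a sign matrix that depends on $\Omega$. Put $m=\lfloor n/(2d)\rfloor\ge n/(4d)$. Fix disjoint row sets $I_1,\dots,I_{r-1}$ of size $m$, with union $I$. Then
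$$\phi=|I|/n\in[r/(8d),\ r/(2d)].$$
Say that $(j,l)$ is *forced* if column $j$ has a neighbor in $I_l$. These events are independent, with a common probability $\psi\le pm\le1/2$.

For $l<r$, set $V_0(j,l)=1$ if $(j,l)$ is forced. Otherwise, set it to $1$ with probability $(1/2-\psi)/(1-\psi)$ and to $-1$ with the remaining probability, independently. Let the last column consist of independent uniform signs. Then all entries of $V_0$ are independent uniform signs.

If $i\notin I$, then $N(i)$ is independent of $V_0$. If $i\in I_l$, then column $l$ of $V_0$ equals 1 on $N(i)$, and the other columns are independent of $N(i)$. In this case, multiplying the rows of $V_0(N(i),:)$ by independent signs gives a matrix of independent signs and changes no Gram matrix. So $V_0$ is $\gamma_0$-balanced with probability $1-O(n^{-2})$.

Let $A\in\mathbb R^{n\times r}$ have row $e_l'$ for $i\in I_l$, and zero rows outside $I$. By construction,
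$$H=AV_0'-\mathbf 1_I\mathbf 1'\quad\text{satisfies}\quad P_\Omega H=0.\tag{B.1}$$
Also $H\neq0$, because the first two columns of a balanced $V_0$ cannot both equal $\mathbf 1$.

The events used below fail with total probability $O(n^{-2})$. By Fubini's theorem, suitable factors exist for all patterns outside a set of probability $1/n$.

### B.2 Proof of Theorem 4.1

Let $U_0=[Z,\ \mathbf 1_I/\sqrt\phi]$, where $Z$ is an independent $n\times(r-1)$ sign matrix. We check that $U_0$ is $\gamma$-balanced for $\gamma=r/(200d)\le\gamma_0$.

Let $(N,\bar N)$ be $([n],n)$ or $(N(j),d)$, and consider the Gram matrix of $U_0(N,:)$.

- Its leading block is within $0.03\bar N$ of $\bar NI$, by B.1.
- Its last diagonal entry $|N\cap I|/\phi$ is within 1% of $\bar N$, by the Chernoff bound and $\phi d\ge r/8\ge C_2\log(n)/8$.
- Its off-diagonal block has norm at most $C\sqrt{\bar Nr\log n}\le\bar N/100$, by Hoeffding's inequality.

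Any $\gamma d$ rows in a neighborhood have squared spectral norm at most $d/100+\gamma d/\phi$. This is below $0.05d$, because $\phi\ge(r-1)/(4d)>r/(8d)$.

Since $Ae_r=0$ and $U_0e_r=\mathbf 1_I/\sqrt\phi$,
$$M_t:=U_0V_0'+tH=(U_0+tA)\big(V_0-t\sqrt\phi\,\mathbf 1e_r'\big)'.$$
By (B.1), these matrices are distinct and agree on $\Omega$. Being balanced is an open condition. So for small $|t|$, $M_t$ has rank $r$ and condition number at most 2, and it satisfies both isotropy conditions.

At $t=0$, the rows of the orthonormalized factors have squared norm at most
$$\frac{r+1/\phi}{0.95n}<\Big(2+\frac{16d}{r^2}\Big)\frac rn.$$
This strict inequality also persists for small $|t|$. ∎

### B.3 Proof of Theorem 4.2

Let $U_0$ have row $\sqrt r\,e_l'$ for $i\in I_l$, and independent sign rows outside $I$.

The rows in $I$ contribute a diagonal matrix to the Gram matrix of $U_0(N,:)$, with entries $r|N\cap I_l|$. For $N=[n]$, these entries equal $rm\le n/100$. For $N=N(j)$, they are at most $r(1+4\log n)\le d/100$, by (A.1) and (A2). The number of remaining rows is within 2% of $n$ or $d$, respectively. By B.1, $U_0$ is $\gamma_0$-balanced.

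Put $U=U_0(U_0'U_0)^{-1/2}$, $V=V_0(V_0'V_0)^{-1/2}$ and $M=UV'$. All rows of $U_0$ and $V_0$ have squared norm $r$. Hence $M\in\mathcal M(r,\gamma_0)\cap\mathcal I(r,2)$, and $\|M\|_*=r$.

We have $U_0'A=m\sqrt r\operatorname{diag}(1,\dots,1,0)$. Balance gives $\|(V_0'V_0)^{1/2}(U_0'U_0)^{-1/2}-I\|\le0.1$. Therefore
$$\langle M,AV_0'\rangle=\operatorname{tr}\big((V_0'V_0)^{1/2}(U_0'U_0)^{-1/2}U_0'A\big)\ge0.9(r-1)m\sqrt r\ge\tfrac12mr^{3/2}.$$
The matrix $M-tAV_0'$ has rank at most $r$. So, as $t\downarrow0$,
$$\|M-tH\|_*\le\sqrt r\,\|M-tAV_0'\|_F+t\|\mathbf 1_I\mathbf 1'\|_*\le r-t\Big(\tfrac12mr^{3/2}-\sqrt{mrn}\Big)+O(t^2).$$
The bracket is positive, because $mr^2\ge nr^2/(4d)>4n$. For small $t>0$, the matrix $M-tH$ agrees with $M$ on $\Omega$ by (B.1) and has strictly smaller nuclear norm. ∎
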